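\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ol}{\overline}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sy}{\mathfrak{S}}
\newcommand{\Lloc}{L^1_{\mathrm{loc}}}
\newcommand{\Pw}{P_{\mathrm{w}}}
\newcommand{\Pu}{P_{\mathrm{u}}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{df}[thm]{Definition}

\title{Weak input-to-state stability: dependence on the set of inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

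\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how weak input-to-state stability depends on the set of admissible inputs, for forward-complete semilinear systems on separable Banach spaces with one additive scalar input and a bounded control operator. For finite $p$, the $L^p$-inputs that prevent convergence to zero can form any shift-invariant analytic set, and no other set. Weak and strong input-to-state stability agree on an input set, for all such systems, if and only if that set is closed under bounded distributional limits up to tails. This fails for $L^1$ and for piecewise continuous inputs. The sets of exponents $p$ for which a system is weakly input-to-state stable on $L^p$ are exactly the coanalytic subsets of $[1,\infty]$. For uniform input-to-state stability, and also for finite-dimensional systems, they are exactly the $G_\delta$ subsets.
\end{abstract}

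\section{Introduction}

This paper is about semilinear systems
\begin{align} \label{eq:sys}
x' = Ax + f(x) + b\,u(t)
\end{align}
with one scalar input, and about the role of the set $\U \subset L^p$ from which the input is drawn. Write $\phi(t,x_0,u)$ for the solution starting at $x_0$. The system is weakly input-to-state stable on $\U$ if there are comparison functions $\sigma,\gamma,\ol{\gamma}$ such that
\begin{gather}
\sup_{t \ge 0} \norm{\phi(t,x_0,u)} \le \sigma(\norm{x_0}) + \gamma(\norm{u}_p), \label{eq:UGS} \\
\limsup_{t\to\infty} \norm{\phi(t,x_0,u)} \le \ol{\gamma}(\norm{u}_p) \label{eq:AG}
\end{gather}
for all $x_0$ and all $u \in \U$. Strong input-to-state stability asks that \eqref{eq:AG} hold uniformly in $u$. Uniform input-to-state stability asks, in addition, for uniformity on bounded sets of initial states.
\smallskip

For ordinary differential equations and $\U = L^\infty$ the three notions agree \cite{SoWa}. Mironchenko and Wirth \cite{MiWi} showed that the weak and the uniform notion differ in infinite dimensions, and they introduced the strong one. Schmid \cite{Sc} separated the weak from the strong notion by means of the equation $x' = \alpha(u)Ax$ with inputs satisfying $\int_0^\infty \alpha(u) = \infty$. He proved that the two notions agree for linear systems on a full $L^p$-space and left the semilinear case open. The counterexamples to both of the questions settled in \cite{Sc} live on proper subsets of $L^p$, whereas the positive results there use the whole space. This suggests making the input set the unknown. Which input sets admit such examples, and what does stability on one input set say about another?

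For linear systems a good deal is known about the second question. If the semigroup is exponentially stable and the control operator is bounded, the exponent $p$ is irrelevant, and for unbounded control operators the question becomes one of admissibility \cite{JNPS}; see \cite{ArMi}, \cite{APS} for recent developments. For input-to-state stable, strictly causal linear systems, periodic inputs already determine the asymptotic gain \cite{Ka}. For nonlinear equations, different stability estimates have been compared by changing the gain functions or the coordinates \cite{ASW}, \cite{KeDo}. We know of no earlier description of the input sets, or of the exponents, for which one fixed nonlinear system can be stable.
\smallskip

We give such descriptions for systems \eqref{eq:sys} on a separable Banach space $X$, where $b \in X$, the map $f$ is Lipschitz on bounded sets, and solutions are global for all locally integrable inputs. All the systems we construct have a Hilbert state space and a $C^\infty$ nonlinearity. Unbounded control operators are not considered.
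\smallskip

The paper is organized as follows. Section~\ref{sect:2} fixes the setting. In Section~\ref{sect:3} we show that, for $p<\infty$, the sets of inputs under which some solution fails to converge to $0$ are exactly the shift-invariant analytic subsets of $L^p$. Consequently, weak input-to-state stability cannot in general be verified on a dense class of inputs. In Section~\ref{sect:4} we characterize the input sets on which weak and strong input-to-state stability agree for all our systems. In particular, the semilinear question of \cite{Sc} has a negative answer, already for one input, on $L^1$ and on the piecewise continuous functions in any $L^p$. In Section~\ref{sect:5} we show that the exponents of weak input-to-state stability can form any coanalytic set, those of uniform input-to-state stability any $G_\delta$ set, and that no other sets occur. So there is no interpolation theorem. One differential equation on $\R^4$ is input-to-state stable for every $p \in [1,\infty]$ except $p=2$, and another exactly for irrational $p$. Stability exactly for rational $p$ is possible in the weak sense, but neither in the uniform sense nor in finite dimensions. We close with a class of systems whose exponents do form an interval.
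\smallskip

Throughout, $\R^+_0 := [0,\infty)$, and $L^p$ and $\Lloc$ consist of real functions on $\R^+_0$. We write $\mathcal{K}$ for the continuous, strictly increasing functions on $\R^+_0$ that vanish at $0$. The \emph{tails} of $u$ are the functions $u(\cdot+\tau)$ with $\tau \ge 0$, and a set is \emph{shift-invariant} if it contains all tails of its elements. A subset of a Polish space is \emph{analytic} if it is empty or a continuous image of $\N^\N$, and \emph{coanalytic} if its complement is analytic. Borel sets are analytic, and analytic sets are stable under continuous images and countable unions, intersections and products \cite[Section~14]{Ke}.

\section{Setting and definitions} \label{sect:2}

\subsection{Systems and input sets}

\begin{df}
A \emph{system} $\Sy = (X,A,f,b)$ consists of a separable real Banach space $X$, the generator $A$ of a $C_0$-semigroup on $X$, a map $f: X \to X$ that is Lipschitz on bounded sets, and a vector $b \in X$. We require that \eqref{eq:sys} have a global mild solution $\phi(\cdot,x_0,u)$ for every $(x_0,u) \in X \times \Lloc$. The system is \emph{smooth} if $X$ is a Hilbert space and $f$ is $C^\infty$. An \emph{input set} in $L^p$, where $p \in [1,\infty]$, is a non-empty shift-invariant subset of $L^p$ that is closed under concatenation. It carries the norm $\norm{\cdot}_p$.
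\end{df}

A system together with an input set is a dynamical system with inputs in the sense of \cite{Sc}. Put $\Phi_t(u) := \int_0^t \e^{A(t-s)} b\,u(s) \d s$. If two solutions $x,\tilde{x}$ with inputs $u,\tilde{u}$ have norm at most $M$ on $[0,T]$, then Gronwall's lemma gives, for $t \le T$,
\begin{align} \label{eq:gronwall}
\norm{x(t)-\tilde{x}(t)} \le \Delta(t) + c\int_0^t \Delta(s) \d s \le c' \big( \norm{x(0)-\tilde{x}(0)} + \norm{u-\tilde{u}}_{L^1(0,T)} \big).
\end{align}
Here $\Delta(t) := \|\e^{At}(x(0)-\tilde{x}(0))\| + \norm{\Phi_t(u-\tilde{u})}$, and $c,c'$ depend only on $\Sy$, $M$, $T$. By an exit-time argument, \eqref{eq:gronwall} also holds if we only know that $\norm{\tilde{x}} \le M-1$ and that the right-hand side is less than $1$. In particular, $\phi$ is continuous on $\R^+_0 \times X \times \Lloc$.

The next lemma is a variant of the weak-to-strong continuity principle of Ball, Marsden and Slemrod \cite{BMS}.

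\begin{lm} \label{lm:weak}
Let $x_k,\tilde{x}_k$ be solutions with inputs $u_k,\tilde{u}_k$. Suppose that they are uniformly bounded on $[0,T]$ and that $x_k(0)-\tilde{x}_k(0) \to 0$. Suppose further that $(u_k-\tilde{u}_k)$ is bounded in $L^1(0,T)$ and that $\int_0^t (u_k-\tilde{u}_k) \to 0$ for all $t$ in a set $E \subset [0,T]$ of full measure. Then $x_k(t)-\tilde{x}_k(t) \to 0$ for all $t \in E$.
\end{lm}

\begin{proof}
For $t \in E$, the map $s \mapsto \e^{A(t-s)}b$ is a uniform limit on $[0,t]$ of step functions with jumps in $E$. Hence $\Phi_t(u_k-\tilde{u}_k) \to 0$. These vectors are bounded uniformly in $k$ and $t \le T$, so the claim follows from the first inequality in \eqref{eq:gronwall} by dominated convergence.
\end{proof}

\subsection{Stability concepts}

\begin{df}
A system is \emph{uniformly globally stable} on an input set $\U \subset L^p$ if \eqref{eq:UGS} holds on $X \times \U$ for some $\sigma,\gamma \in \mathcal{K}$. It is \emph{weakly input-to-state stable} on $\U$ if, in addition, there is a $\ol{\gamma} \in \mathcal{K}$ such that for all $\eps>0$ and $(x_0,u) \in X \times \U$ one has
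\begin{align*}
\norm{\phi(t,x_0,u)} \le \eps + \ol{\gamma}(\norm{u}_p) \qquad (t \ge \tau)
\end{align*}
with some time $\tau$. It is \emph{strongly input-to-state stable} if $\tau$ can be chosen to depend only on $\eps$ and $x_0$, and \emph{uniformly input-to-state stable} if $\tau$ can be chosen to depend only on $\eps$ and a bound for $\norm{x_0}$.
\end{df}

We use two simple facts. First, if $p<\infty$ and the system is weakly input-to-state stable on $\U$, then all solutions with inputs from $\U$ tend to $0$ \cite[Lemma~2.5]{Sc}. Second, put
\begin{align*}
\omega_p(R) := \sup\big\{ \norm{\phi(t,x_0,u)} : t \ge 0,\ \norm{x_0} \le R,\ \norm{u}_p \le R \big\}.
\end{align*}
Then uniform global stability on $L^p$ holds if and only if $\omega_p$ is finite and $\omega_p(R) \to 0$ as $R \to 0$. We also need the following form of an argument from \cite{MiWi}.

\begin{lm} \label{lm:limit}
Let $\Sy$ be uniformly globally stable on $\U$ and let $\ol{\gamma} \in \mathcal{K} \cup \{0\}$. Suppose that for all $\eps>0$ and $x_0 \in X$ there is a $T$ with
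\begin{align*}
\min_{t \in [0,T]} \norm{\phi(t,x_0,u)} \le \eps + \ol{\gamma}(\norm{u}_p) \qquad (u \in \U,\ \norm{u}_p \le \norm{x_0}).
\end{align*}
Then $\Sy$ is strongly input-to-state stable on $\U$. If $T$ can be chosen uniformly for $x_0$ in bounded sets, then $\Sy$ is uniformly input-to-state stable on $\U$.
\end{lm}

\begin{proof}
Let $\rho := \norm{u}_p$. If $\rho > \norm{x_0}$, the solution is bounded by $\sigma(\rho)+\gamma(\rho)$ at all times. Otherwise, apply \eqref{eq:UGS} from the minimizing time onwards. This gives the bound $\sigma(2\eps) + \sigma(2\ol{\gamma}(\rho)) + \gamma(\rho)$ for all $t \ge T$.
\end{proof}

\section{Characterization of the sets of divergent inputs} \label{sect:3}

For $p<\infty$ we call
\begin{align*}
D_p(\Sy) := \big\{ u \in L^p : \phi(t,x_0,u) \not\to 0 \text{ for some } x_0 \in X \big\}
\end{align*}
the set of \emph{divergent inputs}. A system that is uniformly globally stable on $L^p$ is weakly input-to-state stable precisely on those input sets that avoid $D_p(\Sy)$.

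\subsection{A family of systems}

Let $H := \ell^2 \times L^2(\R)$, and let $A_1$ generate the unitary group $(y,w) \mapsto (y,w(\cdot-t))$ on $H$. Let $A_2$ generate the right shift on $L^2(\R^+_0)$, which is isometric. Write $\psi_\tau$ for the indicator function of $[\tau,\tau+1]$. Since $\norm{\psi_\tau-\psi_{\tau'}}_2^2 = 2\min\{1,|\tau-\tau'|\}$, the map $\tau \mapsto \psi_\tau$ is a homeomorphism of $\R^+_0$ onto a closed subset of $L^2(\R)$.

Given a closed set $K \subset \R \times H$, choose a Lipschitz $C^\infty$ function $d: \R \times H \to [0,1]$ whose zero set is $K$. (Write the complement of $K$ as a countable union of open balls. For each ball take a smooth function that is positive exactly on it and has bounded derivatives, and sum with rapidly decreasing weights.) The system $\Sy_K$ has the state $x = (v,\eta,\xi) \in \R \times H \times L^2(\R^+_0)$ and reads
\begin{align} \label{eq:SK}
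\begin{split}
v' &= -v + u, \\
\eta' &= A_1\eta - \norm{\xi}^2 \eta, \\
\xi' &= A_2\xi - \norm{\xi}^2 \xi + d(v,\eta) \norm{\eta}^2 \psi_0.
\end{split}
\end{align}
The component $\xi$ records every departure of $(v,\eta)$ from $K$. The right shift carries the record away from the source, so no initial value can cancel it, and the record then damps $\eta$ and $\xi$ to zero.

\begin{lm} \label{lm:SK}
$\Sy_K$ is a smooth system and is uniformly globally stable on $L^p$ for every $p \in [1,\infty]$. For each of its solutions, one of the following holds:
\begin{itemize}
\item[(a)] $(\eta(t),\xi(t)) \to 0$ as $t \to \infty$;
\item[(b)] $\xi = 0$ and $(v(t),\eta(t)) = (v(t),\e^{A_1t}\eta(0)) \in K$ for all $t \ge 0$.
\end{itemize}
In case (a), one has $\limsup_{t\to\infty} \norm{x(t)} \le \norm{u}_p$, and $x(t) \to 0$ if $u \in L^p$ with $p<\infty$. Conversely, if $v' = -v+u$ and $(v(t),\e^{A_1t}\eta_0) \in K$ for all $t \geq 0$, then $(v,\e^{A_1\cdot}\eta_0,0)$ is a solution.
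\end{lm}

\begin{proof}
Put $\mu(t) := \exp \int_0^t \norm{\xi}^2$ and $g := \mu\, d(v,\eta) \norm{\eta}^2 \ge 0$. On the interval of existence,
\begin{align} \label{eq:mu}
\mu(t)\eta(t) = \e^{A_1t}\eta(0), \qquad
\mu(t)\xi(t) = \e^{A_2t}\xi(0) + \int_0^t g(s)\, \psi_{t-s} \d s.
\end{align}
So $\norm{\eta}$ is non-increasing. Restarting the second formula at time $t$, we see that the upper Dini derivative of $\norm{\xi}$ satisfies
\begin{align} \label{eq:dini}
D^+\norm{\xi} \le -\norm{\xi}^3 + \norm{\eta}^2.
\end{align}
Hence $\norm{\xi(t)} \le \max\{\norm{\xi(0)}, \norm{\eta(0)}^{2/3}\}$. Also $|v(t)| \le \e^{-t}|v(0)| + \norm{u}_{L^p(0,t)}$ by H\"older's inequality. These bounds give global existence and uniform global stability.

If $\eta(0) = 0$ or $\mu$ is unbounded, then $\eta(t) \to 0$, and \eqref{eq:dini} gives (a). So let $\eta(0) \ne 0$ and let $\mu$ be bounded. Then $\mu^2\norm{\xi}^2$ is integrable over $\R^+_0$. The function $\e^{A_2t}\xi(0)$ vanishes on $(0,t)$. Therefore, by \eqref{eq:mu}, the function $\mu(t)\xi(t)$ takes the value $\int_a^{a+1} g$ at the point $t-a$, for almost every $a \in (0,t-1)$. It follows that
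\begin{align*}
\mu(t)^2 \norm{\xi(t)}^2 \ge \int_0^{t-1} \Big( \int_a^{a+1} g(s) \d s \Big)^2 \d a \qquad (t \ge 1).
\end{align*}
The right-hand side is non-decreasing and the left-hand side is integrable. So the right-hand side vanishes, and $g = 0$ by continuity. Now $\mu\norm{\xi}$ is constant by \eqref{eq:mu}, hence zero. This proves (b). The remaining assertions are immediate from \eqref{eq:SK}.
\end{proof}

\subsection{The characterization}

\begin{thm} \label{thm:sets}
\begin{itemize}
\item[(i)] Let $N \subset \Lloc$ be analytic and shift-invariant. Then there is a smooth system, uniformly globally stable on every $L^p$, with the following property. For all $p \in [1,\infty]$ and all input sets $\U \subset L^p$, it is weakly input-to-state stable on $\U$ if and only if $\U \cap N = \emptyset$.
\item[(ii)] Let $p<\infty$. A subset of $L^p$ equals $D_p(\Sy)$ for some system $\Sy$ if and only if it is analytic and shift-invariant.
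\end{itemize}
\end{thm}

\begin{proof}
We first prove (i). If $N$ is empty, take $K = \emptyset$. Otherwise, index an orthonormal basis $(\delta_a)$ of $\ell^2$ by the finite sequences $a$ of integers, and embed $\N^\N$ by $\alpha \mapsto \sum_{n \ge 1} 2^{-n}\delta_{(\alpha_1,\dots,\alpha_n)}$. This multiplies the usual complete metric of $\N^\N$ by a constant, so the image is closed. Take its product with a line and identify $\ell^2 \times \R$ with $\ell^2$. We obtain a closed set $C \subset \ell^2$ and a continuous surjection $\pi: C \to N$ all of whose fibres are unbounded. Define
\begin{align*}
r(y,\tau) := \int_0^\tau \e^{-(\tau-s)} \pi(y)(s) \d s, \qquad
K := \big\{ (r(y,\tau),(y,\psi_\tau)) : y \in C,\ \tau \ge 0 \big\}.
\end{align*}
Since $r$ is continuous, $K$ is closed. Consider $\Sy_K$.

For a solution of type (b) we have $\eta(0) = (y,\psi_\tau)$ with $y \in C$ and $\tau \ge 0$, and $v(t) = r(y,\tau+t)$ for all $t$. Its input is therefore $v'+v = \pi(y)(\cdot+\tau) \in N$. So all solutions with inputs outside $N$ are of type (a), and $\Sy_K$ is weakly input-to-state stable on $\U$ if $\U \cap N = \emptyset$.

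If $u = \pi(y) \in N$, then $(r(y,t),(y,\psi_t),0)$ is a solution with input $u$. Its norm is at least $\norm{y}$ at all times. Since the fibre of $u$ is unbounded, \eqref{eq:AG} fails for this $u$ and every $\ol{\gamma}$.
\smallskip

We now prove (ii). The set $D_p(\Sy)$ is shift-invariant by the cocycle property. It is the projection of the Borel set of all $(x_0,u) \in X \times L^p$ with $\phi(t,x_0,u) \not\to 0$, so it is analytic. Conversely, an analytic shift-invariant set $N \subset L^p$ is analytic in $\Lloc$, and the system just constructed has $D_p(\Sy_K) = N$.
\end{proof}

\begin{cor}
For an input set $\U \subset L^p$ with $p \in [1,\infty]$, the following are equivalent.
\begin{itemize}
\item[(i)] Every system that is uniformly globally stable on $L^p$ and weakly input-to-state stable on $\U$ is weakly input-to-state stable on $L^p$.
\item[(ii)] Every $u \in L^p$ has a tail in $\U$.
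\end{itemize}
\end{cor}

\begin{proof}
If (ii) holds, apply \eqref{eq:AG} to a tail of $u$. If some $u \in L^p$ has no tail in $\U$, apply Theorem~\ref{thm:sets}(i) to the set of tails of $u$, which is a continuous image of $\R^+_0$.
\end{proof}

\section{Weak and strong input-to-state stability on general input sets} \label{sect:4}

\subsection{A characterization}

\begin{df}
An input set $\U \subset L^p$ is \emph{tail-closed} if the following holds. Whenever a $\norm{\cdot}_p$-bounded sequence in $\U$ converges to some $u^*$ in the sense of distributions on $(0,\infty)$, there are $\tau \ge 0$ and $u \in \U$ such that $u^* = u(\cdot-\tau)$ on $(\tau,\infty)$.
\end{df}

\begin{thm} \label{thm:tail}
Let $p \in [1,\infty]$ and let $\U \subset L^p$ be an input set. If $\U$ is tail-closed, then every system that is weakly input-to-state stable on $\U$ is strongly input-to-state stable on $\U$. If $\U$ is not tail-closed, then some smooth system is weakly but not strongly input-to-state stable on $\U$.
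\end{thm}

\begin{proof}
Suppose first that $\U$ is tail-closed and that $\Sy$ is weakly input-to-state stable on $\U$ with gain $\ol{\gamma}$. Assume that the hypothesis of Lemma~\ref{lm:limit} fails. Then there are $\eps>0$, $x_0 \in X$ and a bounded sequence $(u_k)$ in $\U$ such that the solutions $x_k := \phi(\cdot,x_0,u_k)$ satisfy
\begin{align} \label{eq:stay}
\norm{x_k(t)} > \eps + \ol{\gamma}(\norm{u_k}_p) \qquad (t \in [0,k]).
\end{align}
The $x_k$ are uniformly bounded by \eqref{eq:UGS}. By Helly's selection theorem we may assume that $\int_0^t u_k \to W(t)$ for every $t$, and also that $\norm{u_k}_p \to \rho$. Then $u_k \to W'$ as distributions. So there are $\tau \geq 0$ and $u \in \U$ such that $W(\tau+t) - \int_0^t u$ equals a constant for almost every $t>0$. After increasing $\tau$ and shifting $u$ accordingly, we may assume that this constant is $W(\tau)$. Testing against smooth functions of compact support shows that $\norm{u}_p \le \rho$.

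Lemma~\ref{lm:weak}, applied to arbitrary pairs of subsequences, shows that $(x_k(\tau))$ is a Cauchy sequence. Call its limit $z$. A second application shows that $x_k(\tau+t) \to \phi(t,z,u)$ for almost every $t$. By \eqref{eq:stay},
\begin{align*}
\norm{\phi(t,z,u)} \ge \eps + \ol{\gamma}(\rho) \ge \eps + \ol{\gamma}(\norm{u}_p)
\end{align*}
for almost every $t$, which contradicts \eqref{eq:AG}. So Lemma~\ref{lm:limit} applies.
\smallskip

Suppose now that a bounded sequence $u_k \to u^*$ shows that $\U$ is not tail-closed. The functions $v_k(t) := \int_0^t \e^{-(t-s)}u_k(s) \d s$ are uniformly bounded, and so are their variations on each compact interval. By Helly's theorem we may assume that they converge pointwise to a function $r$. This function is continuous off a countable set and satisfies $r'+r = u^*$. Let $K$ be the closure of
\begin{align*}
\big\{ (r(\tau),(y,\psi_\tau)) : y \in \ell^2,\ \tau \ge 0 \big\}.
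\end{align*}
Every point of $K$ has the form $(a,(y,\psi_\tau))$, and $a = r(\tau)$ if $r$ is continuous at $\tau$.

A solution of $\Sy_K$ of type (b) with input $u$ therefore satisfies $v = r(\cdot+\tau)$ almost everywhere, for some $\tau$. This gives $u^* = u(\cdot-\tau)$ on $(\tau,\infty)$, which is impossible for $u \in \U$. Hence $\Sy_K$ is weakly input-to-state stable on $\U$.

Fix $y \in \ell^2$, and let $(v_k,\eta_k,\xi_k)$ be the solution with initial state $x_0 := (0,(y,\psi_0),0)$ and input $u_k$. The nonlinearity in \eqref{eq:SK} vanishes at the points $(r(t),(y,\psi_t),0)$. So Gronwall's lemma gives, for each $t$,
\begin{align*}
\norm{\eta_k(t)-(y,\psi_t)} + \norm{\xi_k(t)} \le c_{t,y} \int_0^t |v_k(s)-r(s)| \d s \longrightarrow 0 \qquad (k \to \infty).
\end{align*}
Suppose $\Sy_K$ were strongly input-to-state stable on $\U$ with gain $\ol{\gamma}$. Taking for $t$ the time belonging to $\eps = 1$ and $x_0$, we would get $\norm{y} \le 1 + \ol{\gamma}(\sup_k \norm{u_k}_p)$. This is false for large $y$.
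\end{proof}

\subsection{Some examples}

\begin{ex}
For $1<p\le\infty$ the space $L^p$ is tail-closed, by weak-$*$ compactness of its balls. The space $L^1$ is not. Indeed, the functions $u_k := \sum_{j \ge 1} 2^{-j} k\, \mathbf{1}_{[j,j+1/k]}$ have norm $1$ and converge to a measure with an atom at every positive integer. So the equivalence of weak and strong input-to-state stability on $L^p$, proved for linear systems and all $p$ in \cite[Proposition~4.3]{Sc}, extends to all our systems if and only if $p>1$. $\blacktriangleleft$
\end{ex}

\begin{ex}
Let $\U \subset L^p$ be an input set that contains all step functions of compact support. Local averaging and truncation show that every $u \in L^p$ is the distributional limit of a bounded sequence of such functions. So $\U$ can be tail-closed only if every $u \in L^p$ has a tail in $\U$.

This excludes the piecewise continuous functions in $L^p$, for every $p$. To see this, take $u = \sum_{j \ge 0} 2^{-j}\mathbf{1}_{j+E}$ with a nowhere dense compact set $E \subset [0,1]$ of positive measure. It also excludes the bounded inputs that tend to zero, with $p = \infty$. The input set of \cite[Example~4.1]{Sc} is not tail-closed either: the right translates of any of its elements converge to $0$, which does not belong to it. $\blacktriangleleft$
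\end{ex}

\section{Weak input-to-state stability and its dependence on the exponent} \label{sect:5}

Let $\Pw(\Sy)$ and $\Pu(\Sy)$ be the sets of all $p \in [1,\infty]$ for which $\Sy$ is weakly, respectively uniformly, input-to-state stable on $L^p$. By Theorem~\ref{thm:tail}, the corresponding set for the strong notion agrees with $\Pw(\Sy)$ on $(1,\infty]$.

We need inputs that single out one exponent. Fix a non-zero function $\kappa \ge 0$ in $C_c^\infty(0,1)$ and define
\begin{align} \label{eq:h}
h_s(t) := \sum_{k \ge 2} \frac{1}{\log^2 k} \Big( k^{-s} \kappa\big(2(t-k)\big) + k^{s} \kappa\big(k^2(t-k-\tfrac12)\big) \Big).
\end{align}
The sum is locally finite, so $h_s(t)$ is smooth in $(s,t) \in \R^2$. The bumps have disjoint supports, and therefore
\begin{align*}
\norm{h_s}_p^p = \norm{\kappa}_p^p \sum_{k \ge 2} \frac{\frac12 k^{-sp} + k^{sp-2}}{\log^{2p} k} \qquad (p<\infty).
\end{align*}
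For $s \in [0,1]$, the function $h_s$ is bounded only if $s=0$. With the convention $1/\infty = 0$ we conclude that
\begin{align} \label{eq:hLp}
h_s \in L^p \iff s = 1/p \qquad (s \in [0,1],\ p \in [1,\infty]).
\end{align}
The same holds for every tail of $h_s$.

\subsection{The exponents of weak input-to-state stability}

\begin{thm} \label{thm:weak}
A set $P \subset [1,\infty]$ equals $\Pw(\Sy)$ for some system $\Sy$ if and only if it is coanalytic. In that case $\Sy$ can be chosen smooth and uniformly globally stable on every $L^p$.
\end{thm}

\begin{proof}
Let $P$ be coanalytic. Then
\begin{align*}
N := \big\{ h_{1/q}(\cdot+\tau) : q \in [1,\infty] \setminus P,\ \tau \ge 0 \big\}
\end{align*}
is shift-invariant, and it is a continuous image of an analytic set. By \eqref{eq:hLp}, it avoids $L^p$ if and only if $p \in P$. So Theorem~\ref{thm:sets}(i) provides the system.

Conversely, let $\Sy$ be a system. We may ignore the single exponent $\infty$. A finite $p$ lies outside $\Pw(\Sy)$ if and only if one of the following holds:
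\begin{itemize}
\item there is an $m \in \N$ such that $\omega_p(m) > n$ for all $n \in \N$;
\item there is an $m \in \N$ such that $\omega_p(1/n) > 1/m$ for all $n \in \N$;
\item there is a pair $(x_0,u) \in X \times \Lloc$ with $\norm{u}_p<\infty$ and $\phi(t,x_0,u) \not\to 0$.
\end{itemize}
The map $(p,u) \mapsto \norm{u}_p$ is lower semicontinuous on $[1,\infty) \times \Lloc$ by Fatou's lemma, and $\phi$ is continuous. So the third condition, and each condition $\omega_p(R)>M$, describes a projection of a Borel set. Hence the complement of $\Pw(\Sy)$ is analytic.
\end{proof}

\subsection{Uniform input-to-state stability and finite-dimensional systems}

Part (i) of the next lemma is an $L^q$-analogue of the bounded-energy characterization of integral input-to-state stability in \cite{ASW}. Part (ii) is what restricts the set of exponents.

\begin{lm} \label{lm:open}
Suppose that $\Sy$ is uniformly input-to-state stable on the input set $\{0\}$.
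\begin{itemize}
\item[(i)] A finite $q$ belongs to $\Pu(\Sy)$ if and only if $\omega_q(R)<\infty$ for all $R$.
\item[(ii)] If $p \in \Pu(\Sy) \cap (1,\infty)$ and $R \ge 1$, then $\omega_q(R) \le \omega_p(2R)+2$ for all $q$ near $p$.
\end{itemize}
\end{lm}

\begin{proof}
As a first step, we bound the time that a solution can spend in a shell. Let $M,\eps>0$, and let $\sigma$ be the function in \eqref{eq:UGS} for the input $0$. By the hypothesis and \eqref{eq:gronwall}, there are $T \ge 1$ and $\delta>0$ such that $\norm{x_0} \le M$ and $\norm{u}_{L^1(0,T)} \le \delta$ imply
\begin{align} \label{eq:window}
\norm{\phi(T,x_0,u)} \le \eps \qquad \text{and} \qquad \sup_{t \le T} \norm{\phi(t,x_0,u)} \le \sigma(M)+\eps.
\end{align}
Let $\norm{u}_q \le R$ with $q \le q_1<\infty$. Among $n$ consecutive intervals of length $T$, there is one on which the $L^1$-norm of $u$ is at most $TRn^{-1/q_1}$. Choose $n$ so that this is at most $\delta$, and put $T^* := nT$. Then no solution with such an input satisfies
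\begin{align} \label{eq:shell}
\eps < \norm{x(t)} \le M \qquad (t \in (0,T^*]).
\end{align}
The time $T^*$ depends only on $\eps$, $M$, $R$ and $q_1$.
\smallskip

As a second step, we prove (i). Necessity is clear, so let $\omega_q$ be finite. Iterating \eqref{eq:window} with $M = \eps$ shows that $\omega_q(R) \le \sigma(\eps)+\eps$ for $R \le \min\{\eps,\delta/T\}$. Hence $\Sy$ is uniformly globally stable on $L^q$. The first step, with $M = \omega_q(R)$, now verifies the uniform hypothesis of Lemma~\ref{lm:limit} with $\ol{\gamma} = 0$.
\smallskip

As a third step, we prove (ii). Put $M := \omega_p(2R)+2$ and consider $q$ with $(p+1)/2 \le q \le p+1$. Let $T^*$ belong to $\eps = R$, $M$, $R$ and $q_1 = p+1$. Suppose that a solution $x$ with $\norm{x(0)} \le R$ and $\norm{u}_q \le R$ reaches the norm $M$, for the first time at $t_1$. After a time shift we may assume that $\norm{x(t)}>R$ on $(0,t_1]$. Then $t_1<T^*$, because \eqref{eq:shell} is impossible.

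For $L \ge 1$ let $\tilde{u} := u\,\mathbf{1}_{\{|u| \le L\} \cap [0,T^*]}$. Then
\begin{gather*}
\norm{u-\tilde{u}}_{L^1(0,T^*)} \le L^{1-q}R^q \le L^{(1-p)/2}R^{p+1}, \\
\norm{\tilde{u}}_p \le L^{1-q/p}R^{q/p} \quad (q \le p), \qquad
\norm{\tilde{u}}_p \le (T^*)^{1/p-1/q}R \quad (q \ge p).
\end{gather*}
First fix $L$ so that $c'L^{(1-p)/2}R^{p+1}<1$, where $c'$ is the constant in \eqref{eq:gronwall} for $M$ and $T^*$. For all $q$ in a neighbourhood of $p$ that does not depend on $x$ or $u$, we then have $\norm{\tilde{u}}_p \le 2R$. For these $q$, the solution $\phi(\cdot,x(0),\tilde{u})$ is bounded by $M-2$. So \eqref{eq:gronwall} gives $\norm{x(t_1)} \le M-1$, a contradiction.
\end{proof}

\begin{thm} \label{thm:uniform}
For a set $P \subset [1,\infty]$ the following are equivalent.
\begin{itemize}
\item[(i)] $P$ is a $G_\delta$ set.
\item[(ii)] $P = \Pw(\Sy) = \Pu(\Sy)$ for some smooth system $\Sy$ on $\R^4$.
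\item[(iii)] $P = \Pw(\Sy)$ for some system $\Sy$ with finite-dimensional state space.
\item[(iv)] $P = \Pu(\Sy)$ for some system $\Sy$.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (ii) implies (iii). To pass from (iii) to (iv), we show that $\Pw(\Sy) = \Pu(\Sy)$ in finite dimensions. Let $p \in \Pw(\Sy)$. For $p = \infty$ we use the theorem of Sontag and Wang \cite{SoWa}: for locally Lipschitz ordinary differential equations, \eqref{eq:UGS} and \eqref{eq:AG} on $L^\infty$ imply uniform input-to-state stability. For $p<\infty$, the undisturbed equation is globally asymptotically stable, hence uniformly so on bounded sets, and Lemma~\ref{lm:open}(i) applies.

Assume (iv) with $P \ne \emptyset$, so that Lemma~\ref{lm:open} is available. For $R \in \N$ let $O_R$ be the interior of $\{q \in (1,\infty) : \omega_q(R)<\infty\}$. The lemma gives $P \cap (1,\infty) = \bigcap_R O_R$. Adding one or both endpoints preserves the $G_\delta$ property, so (i) holds.
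\smallskip

It remains to show that (i) implies (ii). As a first step, we define the system. Write $\{1/q : q \in [1,\infty] \setminus P\} = \bigcup_{j \ge 1} S_j$ with compact sets $S_j \subset [0,1]$. The set
\begin{align*}
C := \bigcup_{j \ge 1} \big\{ y \in [2\pi j,2\pi j+\pi] : \sin^2 y \in S_j \big\}
\end{align*}
is closed, and $\sin^2$ maps it onto $\bigcup_j S_j$. Choose a smooth $\rho: \R \to \R^+_0$ with zero set $C$. Choose a smooth $\chi: \R \to [0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
\begin{align*}
r(s,w) := \int_{-\infty}^w \e^{-(w-t)}h_s(t) \d t, \qquad
d(v,y,w) := \rho(y) + \e^w \big( v - r(\sin^2 y,w) \big)^2,
\end{align*}
and consider the equations
\begin{align*}
v' &= -v+u, & y' &= -(1-\chi(z))\,y, \\
w' &= \chi(z) - (1-\chi(z))\,w, & z' &= -\big( 1-\chi(z-1)+d(v,y,w) \big)\,z.
\end{align*}
Here $|y|$ and $|z|$ are non-increasing, and $D^+|w| \le \chi(z)$. So all solutions are global, and we have a smooth system $\Sy$ on $\R^4$.

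If $q \notin P$, choose $y \in C$ with $\sin^2 y = 1/q$. Then $(r(1/q,t),y,t,3)$ is an unbounded solution with input $h_{1/q} \in L^q$. Hence $\Pw(\Sy) \subset P$.
\smallskip

As a second step, fix $p \in P$ and an integer $R \ge 2$. We show that there is a $T_R$ such that $z(T_R) \le 2$ for all solutions with $\norm{x(0)} \le R$ and $\norm{u}_p \le R$. Otherwise there are such solutions $(v_j,y_j,w_j,z_j)$, with inputs $u_j$, for which $z_j>2$ on $[0,j]$. On this interval $y_j$ is constant, $w_j(t) = a_j+t$ with $|a_j| \le R$, and
\begin{align} \label{eq:budget}
\int_0^j d(v_j,y_j,w_j) \d t \le \log R.
\end{align}
We may assume that $y_j \to y$. Since $j\rho(y_j) \le \log R$, we have $y \in C$. So $s_j := \sin^2 y_j$ converges to some $s \ne 1/p$.

On $[R,j-R]$ put $\tilde{u}_j := u_j(\cdot-a_j)$ and $\delta_j := v_j(\cdot-a_j) - r(s_j,\cdot)$. Then $\delta_j'+\delta_j = \tilde{u}_j-h_{s_j}$. By \eqref{eq:budget},
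\begin{align*}
\int_k^{k+1} \delta_j^2 \le \e^{-k}\log R \qquad (R \le k \le j-R-1).
\end{align*}
For such an integer $k$, let $I$ be one of the intervals $(k,k+\frac12)$ and $(k+\frac12,k+\frac12+k^{-2})$. Its length $\ell$ is at least $k^{-2}$. By \eqref{eq:h}, on $I$ we have $h_{s_j} = m\kappa_I$, where $\kappa_I$ is $\kappa$ rescaled to $I$ and $m \ge k^{-1}\log^{-2}k$. Integration by parts gives
\begin{align*}
\Big| \int_I (\tilde{u}_j-h_{s_j})\kappa_I \Big| = \Big| \int_I \delta_j(\kappa_I-\kappa_I') \Big| \le c\,k\,\e^{-k/2},
\end{align*}
where $c$ depends only on $R$ and $\kappa$. On the other hand,
\begin{align*}
\int_I h_{s_j}\kappa_I = m\ell\norm{\kappa}_2^2 \ge \norm{\kappa}_2^2\, k^{-3}\log^{-2}k.
\end{align*}
So there is a $k_0 \ge R$, independent of $j$, such that $\int_I \tilde{u}_j\kappa_I \ge \frac12 m\ell\norm{\kappa}_2^2$ whenever $k \ge k_0$. With the conjugate exponent $p'$, H\"older's inequality yields
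\begin{align*}
\norm{\tilde{u}_j}_{L^p(I)} \ge \frac{\norm{\kappa}_2^2}{2\norm{\kappa}_{p'}}\, m\,\ell^{1/p} = c_0 \norm{h_{s_j}}_{L^p(I)},
\qquad c_0 := \frac{\norm{\kappa}_2^2}{2\norm{\kappa}_{p'}\norm{\kappa}_p}.
\end{align*}
The intervals $I$ are disjoint and carry $h_{s_j}$. Hence $c_0\norm{h_{s_j}}_{L^p(k_0,n)} \le R$ for all integers $n$ with $k_0 < n \le j-R$. Letting first $j \to \infty$ and then $n \to \infty$, we find $h_s \in L^p$. This contradicts \eqref{eq:hLp}.
\smallskip

As a last step, we show that $p \in \Pu(\Sy)$. Consider a solution with $\norm{x(0)} \le R$ and $\norm{u}_p \le R$. From time $T_R$ on, $|z|$ decays at least at rate $1$. So $z \le 1$ from time $T_R+1$ on. Until then $|w| \le R+T_R+1$, and afterwards $y$ and $w$ decay at rate $1$. Together with $|v(t)| \le \e^{-t}|v(0)| + \norm{u}_p$, this gives
\begin{align*}
\norm{x(t)} \le c_R\,\e^{-t} + \norm{u}_p \qquad (t \ge 0)
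\end{align*}
with a constant $c_R$. In particular, $\omega_p$ is finite. If $\norm{x(0)} \le 1$, then $z \le 1$ throughout and $|y|,|w|,|z|$ are non-increasing, so $\omega_p$ tends to $0$ at $0$. Thus $\Sy$ is uniformly globally stable on $L^p$, and Lemma~\ref{lm:limit} gives $p \in \Pu(\Sy)$. Altogether, $P \subset \Pu(\Sy) \subset \Pw(\Sy) \subset P$.
\end{proof}

The set $[1,\infty] \setminus \{2\}$ and the set of irrational exponents are $G_\delta$ sets. The set of rational exponents is coanalytic, but by Baire's theorem it is not a $G_\delta$ set. This gives the examples announced in the introduction. We do not claim that the dimension four is minimal. A gap in the set of exponents occurs already in dimension one.

\begin{ex}
Consider $x' = -g(x)+u$ on $\R$ with
\begin{align*}
g(x) := \frac{x}{1+x^6\sin^2 x}.
\end{align*}
We show that $\Pw = \Pu = [1,\frac65] \cup [3,\infty)$. For $\theta \ge 0$, the integral of $g^\theta$ over $[(k-\frac12)\pi,(k+\frac12)\pi]$ is comparable to $k^\theta\int_0^1 (1+k^6t^2)^{-\theta} \d t$. This is of order $k^{-5\theta}$, $k^{-5/2}\log k$ or $k^{\theta-3}$, according as $\theta<\frac12$, $\theta=\frac12$ or $\theta>\frac12$. So $\int_0^\infty g^{p-1}$ is finite exactly for $\frac65<p<3$.

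For these $p$, the solution of $x' = g(x)$ with $x(0)=1$ is unbounded. It solves our equation with the input $u = 2g(x)$, and $\norm{u}_p^p = 2^p\int_1^\infty g^{p-1}<\infty$. For all other finite $p$, the function $V(x) := \int_0^{|x|} g^{p-1}$ is proper, and $\frac{\mathrm{d}}{\mathrm{d}t}V(x) \le |u|^p$ along solutions. So $p \in \Pu$ by Lemma~\ref{lm:open}(i). Finally, under the input $u=1$ no solution starting at $(k+\frac12)\pi$, $k \in \N$, falls below that point. Hence $\infty \notin \Pw$. $\blacktriangleleft$
\end{ex}

\subsection{A positive result}

Gaps cannot occur if differences of solutions are controlled uniformly in time.

\begin{prop}
Suppose that $f=0$. Alternatively, suppose that $X$ is a Hilbert space, that $A$ generates a contraction semigroup, and that $\langle f(x)-f(\tilde{x}),x-\tilde{x} \rangle \le 0$ for all $x,\tilde{x} \in X$. Then $q \in \Pw(\Sy)$ implies $[1,q] \subset \Pw(\Sy)$.
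\end{prop}

\begin{proof}
There is an $M$ such that
\begin{align*}
\norm{\phi(t,x_0,u)-\phi(t,x_0,\tilde{u})} \le M\norm{u-\tilde{u}}_1 \qquad (t \ge 0).
\end{align*}
In the first case this holds because $q \in \Pw(\Sy)$ forces the semigroup to be bounded. In the second case it is the usual energy estimate, with $M = \norm{b}$. Let $p<q$ and $u \in L^p$, and put $\rho := \norm{u}_p$ and $\tilde{u} := u\,\mathbf{1}_{\{|u| \le \rho\}}$. Then $\norm{\tilde{u}}_q \le \rho$ and $\norm{u-\tilde{u}}_1 \le \rho$. So \eqref{eq:UGS} and \eqref{eq:AG} pass from $L^q$ to $L^p$, with $M\rho$ added to $\gamma(\rho)$ and to $\ol{\gamma}(\rho)$.
\end{proof}

\end{document}
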